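# The Optimal Exponent of Informativeness in Distribution-Free Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the base predictor generalizes well, the probability that inductive conformal prediction (CP) returns an oversized set vanishes exponentially in the amount of calibration data. We ask whether the known exponent is the best that a distribution-free coverage guarantee allows. In general it is not. We determine the optimal exponent, together with the second-order term, for classification and regression. A single predictor, which does not split the data and is valid under exchangeability, attains this exponent for all data distributions and all size budgets. Inductive CP falls short for every score and every base predictor, unless an explicit margin condition holds. It can require $k+1$ times more data for lists of $k$ labels, and $9/4$ times more data for regression with small Gaussian noise.

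## I. Introduction

*Context and motivation:* A prediction set is useful only when it is small enough to act on. CP [2] guarantees a miscoverage probability of at most $\alpha$, but an unlucky calibration sample can make its sets large. Zecchin, Park, Simeone and Hellström [1] related this risk to the generalization of the base predictor. Suppose that a classifier has error at most $\varepsilon_0<\alpha$ and is calibrated on $n_{\rm cal}$ points with the 0-1 score. Up to a rounding of $\alpha$, their bound says that the mean set size exceeds one by at most

$$(|\mathcal Y|-1)\,e^{-n_{\rm cal}\,\mathrm d_{\rm KL}(\alpha\|\varepsilon_0)},\tag{1}$$

where $\mathrm d_{\rm KL}$ is the binary Kullback–Leibler (KL) divergence.

The exponent in (1) is largest for the Bayes classifier. One might therefore expect that nothing can beat the standard calibration of a perfectly trained model. We test this expectation by asking: *among all predictors with distribution-free coverage, how fast can the probability of an oversized set vanish?*

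*Related work:* The closest work is [1], which builds on the binomial formula for the mean size in [3]. Both papers analyze inductive CP. Optimality has mainly been studied for the mean size. The oracle sets are level sets of the conditional density [4], and CP with the inverse density as its score minimizes the mean size among predictors valid under exchangeability [5]. The split ratio is optimized in [6]. Entropic converses appear in [7] and [8], where the exponent in [8] is in the number of test points. Vovk [9] showed that inductive CP can be improved when validity is needed only for i.i.d. data. To our knowledge, the optimal exponent in the sample size has not been determined before.

Our predictor selects among set predictors that are not nested. Conformal risk control [10] covers nested families, and we adapt its leave-one-out comparison. The extension in [11] needs stability conditions or i.i.d. data. For i.i.d. data, coverage can also be certified by PAC-Bayes or uniform bounds [12], [13]. Our coverage guarantee needs only exchangeability.

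Several of our tools are classical. KL projections govern optimal exponents in testing [14] and in data-driven optimization [15]. Combining a change of measure with the Berry–Esseen theorem is standard in coding theory [16]. Our least favorable law is a clipped density, like Huber's [17]. Our weight function solves the Poisson Stein equation [18], and is a mixture over learning rates in the spirit of [19].

*Main contributions and organization:* We prove three results.

- The smallest possible probability of exceeding a size budget is $\exp\{-nE-(1+o(1))\sqrt{Vn\log n}\}$, where $E$ and $V$ are given by a water-filling formula.
- A truncated Gibbs posterior attains $E$ with no knowledge of the distribution or of the budget, and satisfies a finite-sample size bound.
- The best exponent of inductive CP is the one in (1), evaluated at the Bayes error. We characterize when it equals $E$, and bound the gap sharply in classification.

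Section II sets up the problem and Section III states the results. Section IV works out two examples, and Section V lists open questions. Proofs of the theorems are in the Appendix.

## II. Problem Definition

A data point is $Z=(X,Y)\in\mathcal X\times\mathcal Y$, where $\mathcal X$ is standard Borel. We treat two settings together.

- In *classification*, $\mathcal Y$ is finite, $|\cdot|$ is counting measure, and the size budget $v$ is a positive integer.
- In *regression*, $\mathcal Y=\mathbb R^d$, $|\cdot|$ is Lebesgue measure, and $v$ is any positive number.

Integrals in $y$ are taken with respect to $|\cdot|$. The true law $P$ has a conditional density $p(y|x)$, and $\mathbb E$ without a subscript refers to $P$. All maps are jointly measurable, and logarithms are natural.

A set predictor maps a data set $\mathcal D=(Z_1,\dots,Z_n)$, a test input $X$ and an independent random seed to a set $\Gamma(X|\mathcal D)\subseteq\mathcal Y$. For $\alpha\in(0,1)$, it is *$\alpha$-reliable* if $\Pr[Y\notin\Gamma(X|\mathcal D)]\le\alpha$ whenever the $n+1$ points are i.i.d. from any law.

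### A. Outage Probability

We say that an *outage* occurs when the set exceeds the budget, and define

$$O_n(\Gamma,v)=\Pr\nolimits_P\big[|\Gamma(X|\mathcal D)|>v\big],\qquad O_n^*(v)=\inf_{\Gamma\ \alpha\text{-reliable}}O_n(\Gamma,v).\tag{2}$$

A predictor in the infimum may be tailored to $P$ and $v$, but it must be reliable under every law.

Outage probabilities form the tail of the set size, whose mean $\Lambda(\Gamma)$ is the inefficiency studied in [1]. In classification with nonempty sets,

$$O_n(\Gamma,1)\le\Lambda(\Gamma)-1\le(|\mathcal Y|-1)\,O_n(\Gamma,1).\tag{3}$$

Filling an empty set with one label preserves both reliability and outage. Hence our results for $v=1$ also determine the optimal decay of the quantity bounded by (1).

### B. Inductive Conformal Prediction

Inductive CP divides $\mathcal D$ into a training set $\mathcal D_{\rm tr}$ and $n_{\rm cal}$ calibration points. Following [1], training yields a distribution $Q(\theta|\mathcal D_{\rm tr})$ over models, and each model defines a real-valued score $R_\theta(x,y)$. A fresh model is drawn for each calibration point and for the test point. The output is

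$$\Gamma^{\rm CP}(X|\mathcal D)=\{y:R_\theta(X,y)\le\hat r\},\tag{4}$$

where $\hat r$ is the $\lceil(n_{\rm cal}+1)(1-\alpha)\rceil$-th smallest calibration score, or $+\infty$ if this rank exceeds $n_{\rm cal}$. Deterministic scores and independently randomized scores are special cases.

### C. Soft Predictors

Let $\mathcal S_v$ be the set of functions $\pi(y|x)\in[0,1]$ with $\int\pi(y|x)\,dy\le v$ for all $x$. We view $\pi(y|x)$ as the probability of including $y$ in the set, and write $\ell_\pi(x,y)=1-\pi(y|x)$. The *Bayes error at budget $v$* of a law $P'$ is

$$\varepsilon_v(P')=\inf_{\pi\in\mathcal S_v}\mathbb E_{P'}[\ell_\pi(Z)].\tag{5}$$

We abbreviate $\varepsilon=\varepsilon_v(P)$. This value is attained by a most likely set of size $v$.

For every set predictor and every law $P'$,

$$\Pr\nolimits_{P'}[Y\notin\Gamma]+\Pr\nolimits_{P'}[|\Gamma|>v]\ge\varepsilon_v(P').\tag{6}$$

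Indeed, for fixed data and seed, the function $\mathbb 1\{y\in\Gamma(x),\,|\Gamma(x)|\le v\}$ belongs to $\mathcal S_v$.

Finally, let $\bar\alpha=\operatorname{ess\,sup}_X\big(1-v/|\{y:p(y|X)>0\}|\big)_+$.

**Assumption 1.** $\varepsilon<\alpha<\bar\alpha$.

Apart from the endpoints, this excludes only degenerate cases. If $\alpha<\varepsilon$, then (6) keeps the outage probability bounded away from zero. If $\alpha>\bar\alpha$, spreading the budget uniformly over the support gives $\ell_\pi\le\bar\alpha$ almost surely, and the exponent defined below is infinite. For a positive density, $\bar\alpha=(1-v/|\mathcal Y|)_+$, which equals $1$ in regression.

## III. The Optimal Exponent

### A. Main Results

Define

$$\psi(\lambda)=\inf_{\pi\in\mathcal S_v}\log\mathbb E\big[e^{\lambda\ell_\pi(Z)}\big],\qquad E(\alpha,v)=\sup_{\lambda\ge0}\{\lambda\alpha-\psi(\lambda)\}.\tag{7}$$

For $\lambda>0$, we will see that the infimum is attained by water-filling on the log-density:

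$$\pi_\lambda(y|x)=\min\Big\{1,\Big(\frac1\lambda\log\frac{p(y|x)}{t_\lambda(x)}\Big)_+\Big\}.\tag{8}$$

Here $t_\lambda(x)>0$ is the largest level at which $\int\pi_\lambda(y|x)\,dy=v$. If $|\{y:p(y|x)>0\}|\le v$, we instead set $t_\lambda(x)=0$ and $\pi_\lambda(y|x)=\mathbb 1\{p(y|x)>0\}$.

**Theorem 1 (fundamental limit).** *Under Assumption 1, there is $\lambda^*>0$ such that the law $P^*$ with $dP^*/dP\propto e^{-\lambda^*\pi_{\lambda^*}}$ satisfies $\varepsilon_v(P^*)=\alpha$ and*

$$E(\alpha,v)=\mathrm{KL}(P^*\|P)=\min\{\mathrm{KL}(P'\|P):\varepsilon_v(P')\ge\alpha\}.\tag{9}$$

*The variance $V=\mathrm{Var}_{P^*}[\log(dP^*/dP)]$ is positive, and as $n\to\infty$,*

$$-\log O_n^*(v)=nE(\alpha,v)+(1+o(1))\sqrt{Vn\log n}.\tag{10}$$

The predictor that proves achievability in (10) is tailored to $P$. We next construct one that is not.

Let $\Pi$ be a prior on a model space $\Theta$. Each model $\theta$ specifies a possibly randomized set $C_\theta(x)$, whose size is always at most $s(\theta)$. For example, $\theta$ may consist of a base predictor and a score threshold. Write

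$$\ell_\theta(x,y)=\Pr[y\notin C_\theta(x)],\qquad L_{\mathcal D}(\theta)=\sum_{i=1}^n\ell_\theta(Z_i).$$

Assume that $b=\alpha(n+1)-1\ge1$, and define the weight

$$\varphi(L)=\int_0^1(1-t)^Le^{bt}\,dt,\qquad L>-1.\tag{11}$$

Order the models by $s(\theta)$, breaking ties with an independent uniform variable adjoined to $\theta$. Let $\omega(\theta)$ be the prior mass of the models that precede $\theta$, so that $\omega$ is uniform on $[0,1]$ under $\Pi$. The *truncated Gibbs posterior* is

$$\mu_{\mathcal D}(d\theta)=\mathbb 1\{\omega(\theta)\le\omega_{\mathcal D}\}\,\varphi(L_{\mathcal D}(\theta))\,\Pi(d\theta),\tag{12}$$

where $\omega_{\mathcal D}$ is the largest number in $[0,1]$ for which the total mass is at most one. Thus the weights are normalized by discarding the largest sets.

The predictor $\Gamma^{\rm TG}$ draws $\theta$ from $\mu_{\mathcal D}$ and returns $C_\theta(X)$. With the remaining probability $1-\mu_{\mathcal D}(\Theta)$, it returns $\mathcal Y$.

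**Theorem 2 (universal achievability).**

*(a) For every prior, $\Pr[Y\notin\Gamma^{\rm TG}(X|\mathcal D)]\le\alpha$ whenever the $n+1$ points are exchangeable.*

*(b) Let $Q$ be a distribution on $\{\theta:s(\theta)\le v\}$ with $\mathrm{KL}(Q\|\Pi)<\infty$. Put $\ell_Q=\int\ell_\theta\,Q(d\theta)$ and*

$$\alpha_n(Q)=\frac1n\Big(b-\sqrt{2b\big(\mathrm{KL}(Q\|\Pi)+\log(eb)\big)}\Big).\tag{13}$$

*On any data set with $\frac1n\sum_i\ell_Q(Z_i)\le\alpha_n(Q)$, an outage has probability zero. Consequently, for every such $Q$ that does not depend on the data,*

$$O_n(\Gamma^{\rm TG},v)\le\exp\Big(-n\sup_{\lambda\ge0}\big\{\lambda\alpha_n(Q)-\log\mathbb E[e^{\lambda\ell_Q(Z)}]\big\}\Big).\tag{14}$$

*(c) There are a model space and a prior, depending only on $\mathcal X$ and $\mathcal Y$, such that for all $P$, $\alpha$ and $v$,*

$$\liminf_{n\to\infty}-\frac1n\log O_n(\Gamma^{\rm TG},v)\ge E(\alpha,v).$$

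*Under Assumption 1, the limit exists and equals $E(\alpha,v)$.*

The last theorem compares inductive CP with this optimum. Let $p^\downarrow(\cdot|x)$ be the decreasing rearrangement of $p(\cdot|x)$. In classification, its one-sided limits $p^\downarrow(v-|x)$ and $p^\downarrow(v+|x)$ are the $v$-th and $(v+1)$-th largest label probabilities.

**Theorem 3 (inductive CP).** *Let Assumption 1 hold.*

*(a) For every training algorithm and every score, even if chosen with knowledge of $P$ and $n$,*

$$-\log O_n(\Gamma^{\rm CP},v)\le n_{\rm cal}\,\mathrm d_{\rm KL}(\alpha\|\varepsilon)+O(\log n_{\rm cal}).\tag{15}$$

*The implied constant depends only on $\alpha$ and $\varepsilon$. The 0-1 score of a most likely set of size $v$ attains this exponent.*

*(b) We have $E(\alpha,v)\ge\mathrm d_{\rm KL}(\alpha\|\varepsilon)$, with equality if and only if*

$$p^\downarrow(v-|X)\ge\frac{\alpha(1-\varepsilon)}{(1-\alpha)\varepsilon}\;p^\downarrow(v+|X)\quad\text{almost surely}.\tag{16}$$

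*(c) In classification with $v=k$ and $\alpha<1/(k+1)$,*

$$E(\alpha,k)\le\mathrm d_{\rm KL}\big((k+1)\alpha\,\|\,(k+1)\varepsilon\big).\tag{17}$$

Section IV-A shows that (17) is attained.

### B. Discussion

By (9), an outage is unavoidable when the sample resembles a law under which *every* predictor within the budget has error above $\alpha$. Inductive CP already suffers an outage when *its own* base predictor appears to have error above $\alpha$. Condition (16) says exactly when these events have the same exponent.

The factor in (16) exceeds one. Hence the condition fails if the ratio of the $v$-th to the $(v+1)$-th label probability has essential infimum one. It also fails in every regression problem with a continuous conditional density, because the rearrangement is then continuous.

The most accurate base predictor need not be the most informative. For binary labels and $v=1$, (8) becomes

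$$\pi_\lambda(1|x)=\frac12+\frac1{2\lambda}\log\frac{p(1|x)}{p(0|x)},\quad\text{clipped to }[0,1].$$

With more labels, it is the sparsemax [20] of $\lambda^{-1}\log p(\cdot|x)$. This rule gives up some accuracy near the decision boundary in exchange for a loss that fluctuates less. To obtain the benefit, calibration must use the averaged loss $\ell_Q$. Drawing one model per calibration point, as in (4), restores a binary loss and leads back to (15).

In terms of the exponent, learning is free but splitting is costly. The term $\mathrm{KL}(Q\|\Pi)$ in (13) plays the role of the generalization gap in [1], and its effect disappears in the limit. In contrast, a predictor that is reliable conditionally on each training set has outage probability at least $O^*_{n_{\rm cal}}(v)$. It therefore loses the fraction of the exponent that corresponds to the training data.

These findings are consistent with the mean-size optimality result of [5], which allows empty sets. If sets must be nonempty and (16) fails for $v=1$, then (3) shows that $\Gamma^{\rm TG}$ has exponentially smaller excess inefficiency than every inductive CP predictor.

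## IV. Examples

The number of samples needed for outage probability $\delta\to0$ is asymptotically $\log(1/\delta)$ divided by the exponent. Ratios of exponents are therefore ratios of sample sizes. In both examples, we let inductive CP know $P$ and calibrate on all $n$ points.

### A. Multi-class Classification

Let $v=k$ and $0<\varepsilon<\alpha<1/(k+1)$. With probability $(k+1)\varepsilon$, the input is ambiguous and its label is uniform on $k+1$ candidates. Otherwise, the input determines the label. The Bayes error is $\varepsilon$.

*1) Evaluating the exponent:* On an ambiguous input, include each candidate with probability $k/(k+1)$. On other inputs, include the correct label. The loss is then $1/(k+1)$ with probability $(k+1)\varepsilon$, and zero otherwise. Substituting this predictor into (7) shows that (17) holds with equality.

Joint convexity of the KL divergence gives

$$E(\alpha,k)=\mathrm d_{\rm KL}\big((k+1)\alpha\|(k+1)\varepsilon\big)\ge(k+1)\,\mathrm d_{\rm KL}(\alpha\|\varepsilon).$$

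The ratio of the exponents tends to $k+1$ as $\alpha\to0$ with $\alpha/\varepsilon$ fixed.

*2) Numerical values:* For $\alpha=0.1$ and $\varepsilon=0.05$, the formulas give the following exponents.

| $k$ | Inductive CP | Optimal | Ratio |
|---|---|---|---|
| 1 | 0.0207 | 0.0444 | 2.15 |
| 3 | 0.0207 | 0.1046 | 5.07 |
| 5 | 0.0207 | 0.1920 | 9.30 |

### B. Regression

Let $Y=f(X)+W\in\mathbb R$, and choose units so that $v=2$. The noise $W$ is independent of $X$ and has density $c_q\xi^{1/q}e^{-\xi|w|^q}$, where $q\ge1$ and $c_q$ is a normalizing constant. Fix $\alpha\le1/(q+1)$ and let $\xi\to\infty$.

*1) Evaluating the exponent:* Since $\varepsilon=\Pr[|W|>1]$, we have $\mathrm d_{\rm KL}(\alpha\|\varepsilon)=\alpha\xi+O(\log\xi)$. Put $h=1+1/q$.

For a lower bound on $E(\alpha,2)$, use $\pi=(1-|w/h|^q)_+$ with $w=y-f(x)$. Its integral is $2$. For $\lambda=\xi h^q$ we have $\lambda\ell_\pi=\xi\min\{|w|^q,h^q\}$, so

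$$\mathbb E[e^{\lambda\ell_\pi}]\le c_q\xi^{1/q}(2h+2/\xi).$$

By (7), $E(\alpha,2)\ge\alpha\xi h^q-O(\log\xi)$.

For an upper bound, form $P'$ by replacing $W$, with probability $(q+1)\alpha$, by a uniform variable on $[-h,h]$. Then $\varepsilon_2(P')\ge(q+1)\alpha(1-1/h)=\alpha$. Convexity of the KL divergence gives

$$\mathrm{KL}(P'\|P)\le(q+1)\alpha\Big(\frac{\xi h^q}{q+1}-\log(2hc_q\xi^{1/q})\Big).$$

Combining the two bounds with (9) yields

$$\lim_{\xi\to\infty}\frac{E(\alpha,2)}{\mathrm d_{\rm KL}(\alpha\|\varepsilon)}=\Big(1+\frac1q\Big)^q.\tag{18}$$

The limit is $2$ for Laplace noise and $9/4$ for Gaussian noise.

*2) Intervals:* The sets behind (18) need not be connected, but intervals already gain a factor of two. Use the interval of length $2$ centered at $f(x)+T$, where $T$ is symmetric on $[-1,1]$ and $\Pr[T+1<w]=w^q/2$ for $w\in[0,1]$.

For $1\le|w|\le2$, the miss probability is $1-(2-|w|)^q/2$, which is at most $|w|^q/2$ by convexity. Hence $\ell\le\min\{|w|^q/2,1\}$ everywhere, and $\mathbb E[e^{2\xi\ell}]=O(\xi^{1/q})$. With this single model as the prior, (14) gives an exponent of at least $2\alpha\xi-O(\log\xi)$.

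## V. Conclusion

The best exponent compatible with distribution-free coverage is the KL distance to the laws whose Bayes error is at least $\alpha$. It can be attained universally, and inductive CP can match it only under a hard margin. Three questions remain open. We have not shown that a universal predictor can attain the second-order term in (10). We make no claim that (12) can be sampled efficiently for large model classes. Finally, our budget applies to each input separately, and a budget on the size averaged over inputs would need a separate analysis.

## References

[1] M. Zecchin, S. Park, O. Simeone, and F. Hellström, "Generalization and informativeness of conformal prediction," arXiv:2401.11810, 2024.

[2] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.

[3] G. S. Dhillon, G. Deligiannidis, and T. Rainforth, "On the expected size of conformal prediction sets," arXiv:2306.07254, 2023.

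[4] M. Sadinle, J. Lei, and L. Wasserman, "Least ambiguous set-valued classifiers with bounded error levels," *J. Amer. Statist. Assoc.*, 2019.

[5] R. J. Tibshirani, R. F. Barber, and A. Ramdas, "Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality," arXiv:2608.27310, 2026.

[6] S. Das, B. Yaghooti, T. A. Kuffner, and S. N. Lahiri, "On optimal data splitting for split conformal prediction," arXiv:2606.31600, 2026.

[7] A. H. C. Correia, F. V. Massoli, C. Louizos, and A. Behboodi, "An information theoretic perspective on conformal prediction," arXiv:2405.02140, 2024.

[8] A. Behboodi, A. H. C. Correia, F. V. Massoli, and C. Louizos, "Fundamental bounds on efficiency-confidence trade-off for transductive conformal prediction," arXiv:2509.04631, 2025.

[9] V. Vovk, "Inductive randomness predictors: Beyond conformal," arXiv:2503.02803, 2025.

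[10] A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster, "Conformal risk control," *ICLR*, 2024.

[11] A. N. Angelopoulos, "Conformal risk control for non-monotonic losses," arXiv:2602.20151, 2026.

[12] A. Sharma et al., "PAC-Bayes generalization certificates for learned inductive conformal prediction," *NeurIPS*, 2023.

[13] C. Scott and R. Nowak, "Learning minimum volume sets," *J. Mach. Learn. Res.*, 2006.

[14] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, 1965.

[15] B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, "From data to decisions: Distributionally robust optimization is optimal," *Management Sci.*, 2021.

[16] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[17] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, 1965.

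[18] L. H. Y. Chen, "Poisson approximation for dependent trials," *Ann. Probab.*, 1975.

[19] W. M. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," *COLT*, 2015.

[20] A. F. T. Martins and R. F. Astudillo, "From softmax to sparsemax: A sparse model of attention and multi-label classification," *ICML*, 2016.

[21] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

## Appendix

### A. On Soft Predictors

The level in (8) exists. As a function of the level $t>0$, the integral of the right-hand side is continuous and non-increasing. It tends to the size of the support as $t\to0$, and to zero as $t\to\infty$.

For $\lambda>0$, write $\ell_\lambda=\ell_{\pi_\lambda}$. Let $P_\lambda$ be the law with $dP_\lambda/dP\propto e^{\lambda\ell_\lambda}$, and put $a(\lambda)=\mathbb E_{P_\lambda}[\ell_\lambda]$.

**Lemma 1.**

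*(i) We have $\varepsilon_v(P_\lambda)=a(\lambda)$ and $dP_\lambda/dP=e^{\lambda\ell_\lambda-\psi(\lambda)}$.*

*(ii) For every law $P'$,*

$$\mathrm{KL}(P'\|P)\ge\mathrm{KL}(P'\|P_\lambda)+\lambda\varepsilon_v(P')-\psi(\lambda).\tag{19}$$

*(iii) The function $\psi$ is convex and continuously differentiable on $(0,\infty)$, with $\psi'=a$. Moreover, $a$ takes every value in $(\varepsilon,\bar\alpha)$.*

*Proof.* Fix $x$, and put $g=pe^{-\lambda\pi_\lambda}$ and $t=t_\lambda(x)$. By (8), we have $g\ge t$ wherever $\pi_\lambda>0$, and $g\le t$ wherever $\pi_\lambda<1$. Thus $(g-t)(\pi-\pi_\lambda)\le0$ for every $\pi\in\mathcal S_v$, and

$$\int g(\pi-\pi_\lambda)\,dy\le t\int(\pi-\pi_\lambda)\,dy\le0.$$

The conditional density of $P_\lambda$ is proportional to $g$. It follows that $\varepsilon_v(P_\lambda)=a(\lambda)$.

Let $\kappa_\lambda(u)=\log\mathbb E[e^{u\ell_\lambda}]$. For $u\ge0$ and $\pi\in\mathcal S_v$, Jensen's inequality gives

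$$\log\mathbb E[e^{u\ell_\pi}]=\kappa_\lambda(\lambda)+\log\mathbb E_{P_\lambda}[e^{u\ell_\pi-\lambda\ell_\lambda}]\ge\kappa_\lambda(\lambda)+(u-\lambda)a(\lambda).$$

Taking $u=\lambda$ shows that $\psi(\lambda)=\kappa_\lambda(\lambda)$, which completes (i). Part (ii) follows from the identity

$$\mathrm{KL}(P'\|P)=\mathrm{KL}(P'\|P_\lambda)+\lambda\mathbb E_{P'}[\ell_\lambda]-\psi(\lambda).$$

We have also shown that

$$\psi(\lambda)+(u-\lambda)a(\lambda)\le\psi(u)\le\kappa_\lambda(u).\tag{20}$$

At $u=\lambda$, the two outer expressions have the same value and the same derivative. Hence $\psi$ is convex and differentiable with $\psi'=a$, and $a$ is therefore continuous.

As $\lambda\to0$, we have $P_\lambda\to P$ in total variation. Since $\varepsilon_v$ is Lipschitz in that distance, $a(\lambda)\to\varepsilon$.

Now let $0<a_0<\bar\alpha$. There are $\delta>0$ and a set $A$ with $P_X(A)>0$ such that $B_x=\{y:p(y|x)\ge\delta\}$ satisfies $|B_x|\ge v/(1-a_0)$ for all $x\in A$. Let $P'$ draw $X$ from $P_X(\cdot|A)$ and $Y$ uniformly from $B_X$. Then $dP'/dP$ is bounded and $\varepsilon_v(P')\ge a_0$. By (19), $\psi(\lambda)\ge\lambda a_0-O(1)$, so $\sup_\lambda a(\lambda)\ge a_0$. The intermediate value theorem completes (iii). ∎

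**Lemma 2.** *If $\pi\in\mathcal S_v$ takes finitely many values, there is a random set $C(x)$ with $|C(x)|\le v$ and $\Pr[y\in C(x)]=\pi(y|x)$ for all $x$ and $y$.*

*Proof.* Let $U$ be uniform on $[0,1)$. In classification, use systematic sampling [21]. Place half-open intervals of lengths $\pi(y|x)$ end to end, and keep the labels whose intervals meet $U+\mathbb Z$. Each label is kept with the required probability, and at most $v$ labels are kept.

In regression, treat each level set $B=\{y:\pi(y|x)=c\}$ with $c>0$ separately. Let $G(y)$ be the fraction of the volume of $B$ whose first coordinate is at most $y_1$, with $G=0$ if $|B|=0$. Keep $y\in B$ if $(G(y)+U)\bmod1<c$. This has probability $c$. When $|B|>0$, the function $G$ is uniformly distributed under normalized volume on $B$, so the retained volume is $c|B|$ for every $U$. Summing over $c$ proves the claim. ∎

### B. Proof of Theorem 1

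Write $E=E(\alpha,v)$. By Lemma 1, we can choose $\lambda^*$ with $a(\lambda^*)=\alpha$. Put $P^*=P_{\lambda^*}$. By (20),

$$E=\lambda^*\alpha-\psi(\lambda^*)=\mathrm{KL}(P^*\|P).$$

Together with (19), this proves (9). The Bayes errors of $P^*$ and $P$ differ, so $P^*\ne P$ and $V>0$.

We use the Berry–Esseen theorem in the following form. If $n$ i.i.d. variables lie in an interval of length $B$ and have variance $\sigma^2>0$, then the c.d.f. of their standardized sum is within $B/(\sigma\sqrt n)$ of the standard normal c.d.f. $\Phi$.

*Converse.* Fix $\bar\lambda$ with $a(\bar\lambda)>\alpha$, and put $c=2+\bar\lambda\sqrt{2/V}$. For large $n$, choose $\lambda_n\le\bar\lambda$ with $a(\lambda_n)=\alpha+c/\sqrt n$, and let $P_n=P_{\lambda_n}$. Let $K_n$ and $V_n$ be the mean and variance of $\log(dP_n/dP)$ under $P_n$.

Applying (19) at $\lambda^*$, and then the definition of $E$, gives

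$$E+\mathrm{KL}(P_n\|P^*)\le K_n=\lambda_na(\lambda_n)-\psi(\lambda_n)\le E+\bar\lambda c/\sqrt n.$$

By Pinsker's inequality, $dP_n/dP\to dP^*/dP$ in $L^1(P)$. All these densities lie in $[e^{-\bar\lambda},e^{\bar\lambda}]$, so $V_n\to V$.

Let $S$ be the sum of $\log(dP_n/dP)$ over the $n+1$ points, and put

$$s_n=(n+1)K_n+\sqrt{(n+1)V_n\log n}.$$

For large $n$, we have $V_n\ge V/2$. The Berry–Esseen theorem and the bound $1-\Phi(\sqrt{\log n})\le n^{-1/2}$ then give $\Pr_{P_n}[S>s_n]\le(c-1)/\sqrt n$.

On the other hand, (6) shows that every $\alpha$-reliable predictor satisfies $\Pr_{P_n}[|\Gamma|>v]\ge c/\sqrt n$. Therefore

$$O_n(\Gamma,v)\ge\mathbb E_{P_n}\big[e^{-S}\,\mathbb 1\{|\Gamma|>v,\ S\le s_n\}\big]\ge n^{-1/2}e^{-s_n}.$$

Since $s_n=nE+(1+o(1))\sqrt{Vn\log n}$, this proves the inequality "$\le$" in (10).

*Achievability.* Write $\ell=\ell_{\lambda^*}$, $\sigma^2=\mathrm{Var}_{P^*}[\ell]=V/(\lambda^*)^2$ and $m_2=\mathbb E_{P^*}[\ell^2]=\sigma^2+\alpha^2$. Fix $\rho\in(0,1)$ and set

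$$\eta=\frac{(1-\rho)\sigma^2}4,\qquad\delta=\frac{\eta^2}{\lambda^*},\qquad\tau_n=\rho\sigma\sqrt{\frac{\log n}n}.$$

Let $\hat m_1$ and $\hat m_2$ be the averages of $\ell$ and $\ell^2$ over $\mathcal D$. We *accept* if

$$\hat m_1\le\alpha-\delta,\qquad\text{or}\qquad\big(\hat m_1\le\alpha+\tau_n\ \text{ and }\ \hat m_2\ge m_2-\eta\big).$$

On acceptance, output the set that Lemma 2 assigns to $\lfloor n\pi_{\lambda^*}\rfloor/n$. Otherwise, output $\mathcal Y$.

We first verify reliability for all $n$ above a threshold that does not depend on the data law $P'$. Put $u=\mathbb E_{P'}[\ell]$. The miscoverage probability is at most

$$\min\{1,u+1/n\}\,\Pr\nolimits_{P'}[\text{accept}].$$

This is at most $\alpha$ if $u\le\alpha-1/n$. By Hoeffding's inequality, it is also at most $\alpha$ if $u\ge\alpha+\tau_n+\sqrt{\log(1/\alpha)/(2n)}$. In the remaining range, $|u-\alpha|=O(\sqrt{\log n/n})$, and there are two cases.

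1. Suppose that $\mathbb E_{P'}[\ell^2]\le m_2-2\eta$. Acceptance requires $\hat m_1$ to deviate from its mean by at least $\delta-1/n$, or $\hat m_2$ to deviate by at least $\eta$. By Hoeffding's inequality, this has probability at most $\alpha$ for large $n$.

2. Otherwise, $\mathrm{Var}_{P'}[\ell]\ge\sigma^2-2\eta-o(1)\ge\rho\sigma^2$. We reject whenever $\hat m_1-u>\tau_n+1/n$. By the Berry–Esseen theorem, this has probability at least
$$1-\Phi\big(\sqrt{\rho\log n}+O(n^{-1/2})\big)-O(n^{-1/2})=n^{-\rho/2+o(1)}.$$
The miscoverage probability is thus at most $\big(\alpha+O(\sqrt{\log n/n})\big)\big(1-n^{-\rho/2+o(1)}\big)$. Since $\rho<1$, this is below $\alpha$ for large $n$.

We now bound the outage probability under $P$. An outage requires rejection, which implies

$$\hat m_1>\alpha+\tau_n,\qquad\text{or}\qquad\big(\hat m_1>\alpha-\delta\ \text{ and }\ \hat m_2<m_2-\eta\big).$$

The likelihood ratio of $\mathcal D$ under $P$ relative to $P^*$ is $e^{-nE-n\lambda^*(\hat m_1-\alpha)}$. Also, $\Pr_{P^*}[\hat m_2<m_2-\eta]\le e^{-2n\eta^2}$. Hence

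$$O_n^*(v)\le e^{-nE}\big(e^{-n\lambda^*\tau_n}+e^{n\lambda^*\delta-2n\eta^2}\big)=e^{-nE}\big(e^{-\rho\sqrt{Vn\log n}}+e^{-n\eta^2}\big).$$

Since $\rho<1$ was arbitrary, (10) follows. ∎

### C. Proof of Theorem 2

*(a)* The function $\varphi$ is positive and decreasing. Integration by parts gives

$$N\varphi(N-1)=1+b\,\varphi(N),\qquad N>0.\tag{21}$$

Fix points $z_1,\dots,z_{n+1}$. Let $\mathcal D_i$ be the data set that omits $z_i$, and put $N(\theta)=\sum_{i=1}^{n+1}\ell_\theta(z_i)$. Choose $j$ maximizing $\omega_{\mathcal D_j}$, and let $A=\{\omega\le\omega_{\mathcal D_j}\}$. Every $\mu_{\mathcal D_i}$ is concentrated on $A$, and $N-1\le L_{\mathcal D_i}\le N$. Therefore

$$\begin{aligned}\sum_{i=1}^{n+1}\int\ell_\theta(z_i)\,\mu_{\mathcal D_i}(d\theta)&\le\int_{A\cap\{N>0\}}N\varphi(N-1)\,d\Pi\\&\le1+b\int_A\varphi(N)\,d\Pi\\&\le1+b\,\mu_{\mathcal D_j}(\Theta)\ \le\ \alpha(n+1).\end{aligned}$$

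The measure $\mu_{\mathcal D}$ does not depend on the order of the data, and the output $\mathcal Y$ never misses. By exchangeability, the expectation of the left-hand side is $n+1$ times the miscoverage probability.

*(b)* Put $K=\mathrm{KL}(Q\|\Pi)$ and $L=\sum_i\ell_Q(Z_i)$. For $t\in(0,1)$, a change of measure and Jensen's inequality give

$$\int_{\{s\le v\}}(1-t)^{L_{\mathcal D}(\theta)}\,\Pi(d\theta)\ge e^{-K}(1-t)^L.$$

Multiplying by $e^{bt}$ and integrating over $t$ yields

$$\int_{\{s\le v\}}\varphi(L_{\mathcal D})\,d\Pi\ge e^{-K}\varphi(L).\tag{22}$$

Suppose that $L\le n\alpha_n(Q)$. Then $L+1\le b$. Restricting the integral (11) to $1-t\in[L/b,(L+1)/b]$ gives

$$\log\varphi(L)\ge L\log\frac Lb+b-L-\log(eb)\ge\frac{(b-L)^2}{2b}-\log(eb)\ge K.$$

The middle step holds because $L\mapsto L\log(L/b)+b-L$ vanishes at $b$ together with its derivative, and has second derivative at least $1/b$ on $(0,b]$.

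The left-hand side of (22) is therefore at least one. Up to a null set, $\{s\le v\}$ is an initial segment of the ordering. The weighted mass of $\{\omega\le u\}$ is continuous and strictly increasing in $u$. It follows that $\mu_{\mathcal D}$ is a probability measure concentrated on $\{s\le v\}$, so no outage occurs. The Chernoff bound for the event $\{L>n\alpha_n(Q)\}$ gives (14).

*(c)* Fix a countable algebra that generates the Borel sets of $\mathcal X$. Consider rectangles $A\times B$, where $A$ belongs to this algebra and $B$ is a single label in classification or a half-open dyadic cube in regression. Let $\Theta$ be the countable set of finite rational combinations of their indicators that take values in $[0,1]$.

For $\pi\in\Theta$, let $s(\pi)=\max_x\int\pi(y|x)\,dy$, rounded up in classification. Let $C_\pi$ be given by Lemma 2 with budget $s(\pi)$. Choose any prior that gives positive mass to every element of $\Theta$.

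For $\pi\in\Theta\cap\mathcal S_v$, apply (14) with $Q$ the point mass at $\pi$. Since $\alpha_n(Q)\to\alpha$, we obtain, for every $\lambda\ge0$,

$$\liminf_n-\frac1n\log O_n(\Gamma^{\rm TG},v)\ge\lambda\alpha-\log\mathbb E[e^{\lambda\ell_\pi}].\tag{23}$$

It remains to extend (23) to every $\pi\in\mathcal S_v$. Choose $\pi_j\in\Theta$ converging to $\pi$ in $L^1(P_X\otimes dy)$, and positive rationals $v_j\le v$ converging to $v$. Put $M_j(x)=\int\pi_j(y|x)\,dy$ and $\pi_j'=\pi_j\min\{1,v_j/M_j\}$. Then $\pi_j'\in\Theta\cap\mathcal S_v$, and

$$\|\pi_j'-\pi_j\|_1=\mathbb E[(M_j(X)-v_j)_+]\le\|\pi_j-\pi\|_1+v-v_j\to0.$$

Since $P\ll P_X\otimes dy$, it follows that $\pi_j'\to\pi$ in $P$-probability. Bounded convergence extends (23) to $\pi$.

Taking the supremum over $\pi$ and $\lambda$ gives the lower bound $E(\alpha,v)$. Under Assumption 1, part (a) and Theorem 1 give the matching upper bound. ∎

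### D. Proof of Theorem 3

Since $\bar\alpha>0$, the support of $p(\cdot|X)$ has size greater than $v$ with positive probability. Hence $\varepsilon>0$.

*(a)* Condition on $\mathcal D_{\rm tr}$. Put $m=n_{\rm cal}\ge2$, $\delta=\varepsilon/m$ and $j=\lfloor\alpha(m+1)\rfloor$. Let $R=R_\theta(X,Y)$ be the score of a fresh point under a fresh model. Let $r_0$ be the smallest $r$ with $\Pr[R\le r]\ge1-\varepsilon+\delta$. Then $\Pr[R\ge r_0]\ge\varepsilon-\delta$.

The set $\{y:R_\theta(X,y)\le r_0\}$ misses with probability at most $\varepsilon-\delta$. By (6), its size exceeds $v$ with probability at least $\delta$. This event is independent of the calibration scores.

If at least $j$ calibration scores are $r_0$ or larger, then $\hat r\ge r_0$, because $\lceil(m+1)(1-\alpha)\rceil=m+1-j$. In that case, $\Gamma^{\rm CP}$ contains the set above. Thus

$$O_n(\Gamma^{\rm CP},v)\ge\delta\,\Pr[\mathrm{Bin}(m,\varepsilon-\delta)\ge j]\ge\frac{\delta}{m+1}\,e^{-m\,\mathrm d_{\rm KL}(j/m\,\|\,\varepsilon-\delta)},$$

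where the last step is the standard lower bound on the probability of a type. The divergence equals $\mathrm d_{\rm KL}(\alpha\|\varepsilon)+O(1/m)$, which proves (15).

For the 0-1 score of a most likely set, an outage requires at least $j$ calibration misses. The Chernoff bound then gives the matching exponent.

*(b)* Let $\pi_0$ attain (5) under $P$, and put $\lambda_0=\log\frac{\alpha(1-\varepsilon)}{(1-\alpha)\varepsilon}>0$. For $\lambda>0$, convexity gives

$$\psi(\lambda)\le\log\mathbb E[e^{\lambda\ell_{\pi_0}}]\le\log(1-\varepsilon+\varepsilon e^\lambda).\tag{24}$$

The second inequality is an equality exactly when $\pi_0\in\{0,1\}$ $P$-almost surely. The function $\lambda\alpha-\log(1-\varepsilon+\varepsilon e^\lambda)$ has maximum $\mathrm d_{\rm KL}(\alpha\|\varepsilon)$, attained at $\lambda_0$. Hence $E(\alpha,v)\ge\mathrm d_{\rm KL}(\alpha\|\varepsilon)$.

Suppose that equality holds. Then both inequalities in (24) are equalities at $\lambda_0$. By strict convexity, the minimizer in (7) is unique up to $P$-null sets. Hence $\pi_{\lambda_0}=\pi_0\in\{0,1\}$ almost surely. For almost every $x$ with $t=t_{\lambda_0}(x)>0$, (8) now gives $p\ge te^{\lambda_0}$ on a set of size $v$, and $p\le t$ almost everywhere outside it. If instead $t=0$, then $p^\downarrow(v+|x)=0$. In both cases (16) holds.

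Conversely, suppose that (16) holds. When $p^\downarrow(v+|x)>0$, using this value as the level in (8) with $\lambda=\lambda_0$ gives the indicator of a most likely set of size $v$. By monotonicity in the level, every level with integral $v$ gives the same function almost everywhere. When $p^\downarrow(v+|x)=0$, the function $\pi_{\lambda_0}$ is the indicator of the support.

Thus $\ell_{\lambda_0}$ is Bernoulli with mean $\varepsilon$ under $P$, and so $a(\lambda_0)=\alpha$. By (20),

$$E(\alpha,v)=\lambda_0\alpha-\psi(\lambda_0)=\mathrm d_{\rm KL}(\alpha\|\varepsilon).$$

*(c)* Fix $x$. Sort the label probabilities as $p_1\ge p_2\ge\cdots$, and set $p_{|\mathcal Y|+1}=0$. The law $p(\cdot|x)$ is a mixture of the uniform laws on the top $j$ labels, with weights $w_j=j(p_j-p_{j+1})$. Put $u_j=(1-k/j)_+$, so that the conditional Bayes error at $x$ is $\sum_jw_ju_j$.

For $\pi\in\mathcal S_k$, the average of $\ell_\pi$ over any $j$ labels is at least $u_j$. Each $u_j$ is either zero or at least $1/(k+1)$. Jensen's inequality and the monotonicity of $(e^{\lambda u}-1)/u$ give

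$$\mathbb E[e^{\lambda\ell_\pi}-1\mid X=x]\ge\sum_jw_j(e^{\lambda u_j}-1)\ge(k+1)\big(e^{\lambda/(k+1)}-1\big)\sum_jw_ju_j.$$

Averaging over $X$ yields

$$\psi(\lambda)\ge\log\Big(1+(k+1)\varepsilon\big(e^{\lambda/(k+1)}-1\big)\Big).$$

The right-hand side is the cumulant generating function of a Bernoulli variable with mean $(k+1)\varepsilon$, evaluated at $\lambda/(k+1)$. Substituting it into (7) and maximizing over $\lambda$ proves (17). ∎
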